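# Deep ReLU Networks Have Complicated Polytopes Around Their Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polytopes on which a ReLU network is linear are believed to be simple, in the sense that few neurons contribute a face. The theory behind this belief gives equal weight to all polytopes, whereas a user only meets the polytope containing a given input. We determine how many faces that polytope has at Gaussian initialization with zero biases. For every input dimension $d$, width $n$ and depth $L$, the answer is, up to absolute constants,
$$\min\{\,nL,\ n^{6/5},\ d^{3/2}\,\}.$$
In high dimension, depth therefore makes the polytope more complicated until $L$ has order $n^{1/5}$, and then the effect saturates. Slightly below saturation, with probability tending to one, *every* neuron contributes a face. We also find the contribution of each layer, and show that residual connections break the $n^{6/5}$ ceiling.

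**Impact Statement.** The faces around an input are the constraints that an exact local explanation must list and that a region-by-region verifier must consider. We give their number in all regimes of dimension, width and depth. We also show that planar cross-sections can look simple when the polytope is as complicated as possible.

## I. Introduction

A ReLU network divides its input space into convex polytopes and is linear on each. Much of the theory of these polytopes concerns their number [1], [2]. Two applications depend instead on the shape of a single one. An exact explanation of a prediction lists the non-redundant inequalities of the polytope containing the input [3]. A geometric robustness certificate starts in that polytope and crosses its faces [4].

Fan et al. [5] proposed measuring shape by the number of faces. They call a polytope *simple* if it has fewer than half as many faces as the network has neurons. They construct special weights for which every neuron gives a face, and argue that ordinary networks are far from this extreme at any depth. Their theorems concern the unweighted average over polytopes in fixed dimension. Their evidence in high dimension concerns the polytope containing a sampled input, and is experimental. *How many faces does that polytope have, and what does depth do to it?*

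We answer this question at initialization. We make three contributions.

- We prove that the number of faces has order $\min\{nL,n^{6/5},d^{3/2}\}$, with no restriction on $d,n,L$ and no logarithmic loss.
- We locate the transition between simple and complicated polytopes. On the complicated side, the extreme that [5] builds by hand occurs with high probability.
- We show that residual networks can have polynomially more faces than plain networks of the same width and any depth. This realizes a use of face numbers suggested in [5].

## II. Related Work

**Faces of ReLU polytopes.** The cells of a hyperplane arrangement have at most $2d$ faces on average [6]. Fan et al. [5] state bounds linear in $d$ for several classes of networks. Gaines and Bi [7] state the bound $2d$ for generic deep networks, and observe experimentally that polytopes containing data have more faces than the others. Unweighted averages do not control the polytope around an input, and we do not use them. Results on random networks such as [2], [8] concern the number of polytopes or the total area of their boundaries.

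**Random tessellations.** For one hidden layer, our polytope is dual to the spherical convex hull of random points in a hemisphere [9]. As $n\to\infty$ with $d$ fixed, it rescales to a Poisson zero cell. Kabluchko [10] proved that the expected number of faces of the $d$-dimensional zero cell is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$. This is the closest earlier result, and the exponent $3/2$ is due to him. To our knowledge, the dependence on depth, including the exponent $6/5$, is new.

**Methods.** The reduction of ReLU Jacobians to random matrix products appears in [11]. Lemma 3 is a finite-time form of the computation of Gaussian Lyapunov exponents [12]. Gaussian width is a standard tool for random tessellations [13], and the use of Gaussian measure to bound the volume of an intersection of slabs goes back to Gluskin [14].

## III. Preliminaries

The letters $c,C$ denote positive absolute constants, which may change from line to line. Subscripts indicate dependence on a parameter, and $\asymp$ denotes equality up to absolute constants. We write $G$ for a standard Gaussian vector independent of everything else.

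**Definition 1 (The polytope of an input).** The network has $d$ inputs, $L$ hidden ReLU layers of width $n$, zero biases, and independent $N(0,1)$ weights. Rescaling a layer does not change the polytopes, so this covers Kaiming and Xavier normal initialization.

Fix $x\ne0$. By rotation and scaling, take $x=e_1$. For a neuron $\alpha$, let $a_\alpha$ be the linear functional that agrees with its pre-activation near $x$. Put
$$P_\ell=\{y\in\mathbb R^d:\ a_\alpha(x)a_\alpha(y)\ge0\text{ for all }\alpha\text{ in layers }1,\dots,\ell\}.$$
The polytope of $x$ is the cone $P=P_L$.

A neuron is *active* if $a_\alpha(x)>0$. Let $m_\ell$ be the number of active neurons in layer $\ell$, and let $J_\ell:\mathbb R^d\to\mathbb R^{m_\ell}$ be the Jacobian of their outputs. Set $m_0=d$ and $J_0=I$. If some $m_\ell=0$, all later inequalities are void. Until then, the activation signs are independent and fair. Given these signs, the numbers $g_\alpha=|a_\alpha(x)|/|J_{\ell-1}x|$, where $\ell$ is the layer of $\alpha$, are independent and half-normal.

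We call a layer *regular* if $n/4\le m_\ell\le3n/4$. The first $k$ layers are regular except with probability at most $2ke^{-n/8}$.

**Definition 2 (Faces).** As in [5], a *face* means a facet. Let $F\ge1$ be the number of faces of $P$. Assign each face to the first neuron whose hyperplane contains it, and let $F_\ell$ count the faces assigned to layer $\ell$. A neuron is *essential* if some point violates its inequality and no other.

Every essential neuron is assigned a face. Conversely, a neuron of layer $\ell$ that is assigned a face is violated somewhere on $P_{\ell-1}$. Otherwise its hyperplane would support a face of $P_{\ell-1}$, and would belong to an earlier neuron.

We use the following standard facts [15], [16].

**Preliminary 1 (Gaussian width).** For a compact $B\subset\mathbb R^\nu$ containing $0$, put $h_B(v)=\max_{u\in B}\langle u,v\rangle$ and $w(B)=\mathbb Eh_B(G)$. Linear contractions do not increase $w$. If $V$ is a rotation-invariant random vector, then
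$$\mathbb Eh_B(V)=w(B)\frac{\mathbb E|V|}{\mathbb E|G|}\le\frac{2w(B)\,\mathbb E|V|}{\sqrt\nu}.\tag{1}$$
If $\rho=\max_{u\in B}|u|$, then $\Pr(h_B(G)<w(B)-t)\le e^{-t^2/(2\rho^2)}$, and $\mathbb Eh_B(G)^2\le w(B)^2+\rho^2\le Cw(B)^2$. On the unit sphere, a $\rho$-Lipschitz function deviates from its mean by $t$ with probability at most $2e^{-c\nu t^2/\rho^2}$.

**Preliminary 2 (Urysohn and Khatri–Šidák inequalities).** A convex body in $\mathbb R^D$ with the volume of a ball of radius $\rho$ has $w\ge c\rho\sqrt D$. If $\mu$ is a centered Gaussian measure, $K$ is symmetric and convex, and $S$ is a symmetric slab, then $\mu(K\cap S)\ge\mu(K)\mu(S)$.

**Preliminary 3 (Symmetrization and order statistics).** Write $t_-=\max(-t,0)$. For independent symmetric random vectors $v_i$, symmetrization and contraction give
$$\mathbb E\max_{u\in B}\sum_i\big(\mathbb E\langle v_i,u\rangle_--\langle v_i,u\rangle_-\big)\le2\,\mathbb Eh_B\Big(\sum_iv_i\Big).$$
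If $N\le N'/2$, the $N$-th smallest of $N'$ independent half-normal variables has mean at most $CN/N'$.

## IV. How Many Faces Surround an Input

**Theorem 1 (Number of faces).** *Let $\Theta=\min\{nL,n^{6/5},d^{3/2}\}$. For all $d,n,L\ge1$,*
$$c\,\Theta\le\mathbb EF\le C\,\Theta .$$
*Moreover, for every $\varepsilon>0$ we have $c_\varepsilon\Theta\le F\le C_\varepsilon\Theta$ with probability at least $1-\varepsilon$.*

**Theorem 2 (Contribution of each layer).** *Let $d\ge4$, $n\ge n_0$ and $\ell\le\min\{L,n\}$, where $n_0$ is an absolute constant. With $\rho=\min\{d,n/\ell\}$,*
$$\mathbb EF_\ell\asymp\min\Big\{n,\ \frac{\rho^{3/2}}{\min\{L,n/\rho\}}\Big\}.$$

**Theorem 3 (Simple versus complicated).** *Let $n\to\infty$, with $d$ and $L$ depending on $n$, and put $T=\min\{n^{6/5},d^{3/2}\}$.*

1. *If $nL/T\to\infty$, then $F/(nL)\to0$ in probability.*
2. *If $nL/T\to0$, then $F/(nL)\to1$ in probability.*
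3. *If $nL\sqrt{\log n}/T\to0$, then $\Pr(F=nL)\to1$.*

**Theorem 4 (Residual networks).** *Let $d=n\ge L$, and consider*
$$h_0=y,\qquad h_\ell=h_{\ell-1}+\frac{1}{n\sqrt L}V_\ell\,\mathrm{ReLU}(W_\ell h_{\ell-1}),$$
*with independent standard Gaussian $n\times n$ matrices $V_\ell,W_\ell$. The polytope of $x$, defined in the same way, satisfies $\mathbb EF\ge c\min\{nL,n^{3/2}\}$.*

**Remark 1. Interpretation.** The results hold for any nonzero random input independent of the weights. In particular, $\mathbb EF$ is the expected average face number when polytopes are weighted by solid angle. For $d=n$ and $L=\lfloor n^{1/6}\rfloor$, almost all of the input space lies in polytopes with the maximum possible number $nL$ of faces. For $d=n$ and $L=\lceil\sqrt n\rceil$, the expected fraction of neurons giving faces has order $n^{-3/10}$ in the plain network and order one in the residual network.

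**Remark 2. Measuring simplicity.** A plane through $x$, chosen independently of the weights, spans at most three dimensions. By Theorem 1, the corresponding cross-section of $P$ has $O(1)$ sides on average, even when $F=nL$. Thus the cross-sections used in [5] cannot certify simplicity. The Hit-and-Run experiment there finds about 1,677 faces among 26,796 inequalities for $d=784$, where $d^{3/2}=21{,}952$. Our theorems do not cover that trained convolutional network. However, Hit-and-Run only gives lower bounds, and our results suggest that the true count may be much larger.

## V. Theoretical Explanation

**Geometric heuristics.** A cell cut out by $N$ isotropic hyperplanes in dimension $r$ should have about $\min\{N,r^{3/2}\}$ faces. After $\ell$ layers, the Jacobian has effective rank about $\min\{d,n/\ell\}$. For large $d$, layers $\ell$ to $2\ell$ should therefore contribute $\min\{n\ell,(n/\ell)^{3/2}\}$ faces. This peaks at $\ell=n^{1/5}$, with value $n^{6/5}$. The rigorous argument rests on the following two bounds.

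**Theorem 5 (Upper Bound).**

(a) *For all $d,n$ and $\ell\le L$, we have $\mathbb EF_\ell\le Cn^{3/2}\ell^{-5/2}e^{-c\ell/n}$.*

(b) *If $n\ge n_0$, $2\le d\le n/64$ and $\ell\le M:=\min\{L,\lfloor n/d\rfloor\}$, then $\mathbb EF_\ell\le Cd^{3/2}/M$.*

**Theorem 6 (Lower Bound).** *Let $0<\varepsilon\le1/2$ and $n\ge n_0(\varepsilon)$. Let $r$ be an integer with $4\le r\le\min\{d,n^{4/5}\}$, and put*
$$M=\min\{L,\lfloor4n/r\rfloor\},\qquad\gamma=c_\varepsilon r^{3/2}/(nM).$$
*Condition on any activation signs for which the first $M$ layers are regular. There is an event $\Omega$ of probability at least $1-\varepsilon$ such that the following hold for each neuron $\alpha$ in these layers.*

(a) *If $\alpha$ is inactive, there is an event $\Omega_\alpha\supset\Omega$, independent of $g_\alpha$, with*
$$\Pr(\alpha\text{ is essential}\mid\Omega_\alpha,\ g_\alpha\le\gamma/24)\ge1-e^{-c'_\varepsilon r}.$$

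(b) *If $r\ge\sqrt n$, then $\Pr(\Omega,\ g_\alpha\le\gamma/24,\ \alpha\text{ is not essential})\le n^{-10}$.*

*Proof of Theorem 1.* Clearly $F\le nL$. Theorem 5(a) gives
$$\mathbb EF\le\sum_\ell\min\{n,Cn^{3/2}\ell^{-5/2}\}\le Cn^{6/5}.$$
This is at most $Cd^{3/2}$ if $n<n_0$ or $d>n/64$, and $F=1$ if $d=1$. In the remaining case, the layers $\ell\le n/d$ contribute at most $Cd^{3/2}$ by Theorem 5(b), and so do the later layers by Theorem 5(a). Markov's inequality gives the upper bound in probability.

For the lower bound, take $r=\lfloor\min\{d,n^{4/5}\}\rfloor$. If $r$ is bounded in terms of $\varepsilon$, then $F\ge1$ suffices. Otherwise apply Theorem 6. Since $r^{3/2}\le n^2/r$, we have $\Theta\asymp\min\{nM,r^{3/2}\}$. The number of inactive neurons in the first $M$ layers with $g_\alpha\le\gamma/24$ is binomial, with large mean $N_0\ge c_\varepsilon\Theta$. The expected number of them that are not essential while $\Omega$ holds is at most $e^{-c'_\varepsilon r}N_0$. The Chebyshev and Markov inequalities give $F\ge N_0/4$ with probability at least $1-2\varepsilon$. Regularity fails with probability at most $\varepsilon$. Rescaling $\varepsilon$ proves the bound in probability, which implies the bound in expectation. ∎

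*Proof of Theorem 2.* For the upper bound, use $F_\ell\le n$ together with Theorem 5(a) if $\ell\ge n/(64d)$, and with Theorem 5(b) otherwise. For the lower bound, apply Theorem 6(a) with $\varepsilon=1/2$ and $r=\max\{4,\lfloor\min\{\rho,n^{4/5}\}\rfloor\}$. Then $\ell\le M$, so $\mathbb EF_\ell\ge c\min\{n,r^{3/2}/M\}$. If $\rho\le n^{4/5}$, then $r\asymp\rho$. Otherwise $r^{3/2}/M\ge cn$. ∎

*Proof of Theorem 3.* Part 1 follows from Theorem 1. For the other parts, take $r=\lfloor\min\{d,n^{4/5}\}\rfloor$. For large $n$ we have $r\ge\sqrt n$, $M=L$ and $\gamma\ge c_\varepsilon T/(nL)\to\infty$. By Theorem 6(b), all neurons with $g_\alpha\le\gamma/24$ are essential with probability at least $1-\varepsilon-o(1)$. These form a fraction $1-o(1)$ of the neurons, with high probability. In part 3 they are all the neurons, because $nL\le n^{6/5}$ implies $\max_\alpha g_\alpha\le2\sqrt{\log n}$ with high probability. Finally, let $\varepsilon\to0$. ∎

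### A. Coordinates That Follow the Input

From now on $n$ is sufficiently large unless stated otherwise. In this subsection we condition on the activation signs.

Let $O_0=I$. For $\ell\ge1$, let $O_\ell$ be an orthogonal matrix with first column $J_\ell x/|J_\ell x|$, completed uniformly at random. The *state* of $y$ at layer $\ell$ is
$$(t_\ell,u_\ell)=O_\ell^\top J_\ell y/|J_\ell x|\in\mathbb R\times\mathbb R^{\nu_\ell},\qquad\nu_\ell=m_\ell-1.$$
The state of $x$ is always $e_1$.

**Lemma 1.** *The inequality of a neuron $\alpha$ in layer $\ell$ is*
$$g_\alpha t_{\ell-1}+\langle\xi_\alpha,u_{\ell-1}\rangle\ge0,\tag{2}$$
*where $\xi_\alpha$ is standard Gaussian. If $\alpha$ is active, it is equivalent to $(O_\ell(t_\ell,u_\ell))_\alpha\ge0$. The states evolve by*
$$t_\ell=t_{\ell-1}+\langle\zeta_\ell,u_{\ell-1}\rangle/s_\ell,\qquad u_\ell=X_\ell u_{\ell-1}/s_\ell,\tag{3}$$
*where $s_\ell\sim\chi_{m_\ell}$ and $\zeta_\ell,X_\ell$ are standard Gaussian. All the $s_\ell,\zeta_\ell,X_\ell,O_\ell$, and the $g_\alpha,\xi_\alpha$ of the inactive neurons, are independent.*

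*Proof.* Before conditioning on the signs of layer $\ell$, its weight rows in the basis $O_{\ell-1}$ are standard Gaussian and independent of the past. Multiplying each row by the sign of its first entry gives $(g_\alpha,\xi_\alpha)$ and (2). Write the active rows as $[\,g\ \ \Xi\,]$. The first column of $O_\ell$ is $g/|g|$, so
$$O_\ell^\top[\,g\ \ \Xi\,]=\begin{pmatrix}s_\ell&\zeta_\ell^\top\\0&X_\ell\end{pmatrix}=:T_\ell,\qquad s_\ell=|g|.$$
Given $g$ and $O_\ell$, the matrix $O_\ell^\top\Xi$ is standard Gaussian. Also, $|g|$ is independent of $g/|g|$. ∎

We call $(s_\ell,\zeta_\ell,X_\ell)_\ell$ the *chain*. A *Gaussian test* of state $j$ is an inequality $gt_j+\langle\xi,u_j\rangle\ge0$, where $g$ is half-normal, $\xi$ is standard Gaussian, and they are independent of each other and of the chain. A nonzero state at angle $\theta$ from $e_1$ violates it with probability $\theta/\pi$.

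An inactive neuron of layer $\ell$ is a Gaussian test of state $\ell-1$. Up to row signs, $O_\ell$ is Haar distributed. Multiplying a row by an independent $\chi_{m_\ell}$ therefore shows that each active neuron, taken by itself, is a Gaussian test of state $\ell$.

For $i\le j$, write (3) as $u_j=\Phi_{ij}u_i$ and $t_j=t_i+\langle\beta_{ij},u_i\rangle$. The law of $\Phi_{ij}$, for $i<j$, is invariant under rotations on the right, and $\beta_{ij}$ is rotation invariant.

**Lemma 2.** *Fix $p\ge2$ and $A\ge1$. Suppose that layers $i+1,\dots,j$ are regular and $j-i\le An$. For every unit vector $v$,*
$$\mathbb E|\Phi_{ij}v|^p\le C_{p,A},\qquad\mathbb E|\Phi_{ij}v|^{1/2}\le e^{-c(j-i)/n},$$
$$\mathbb E\|\Phi_{ij}\|_F^p\le C_{p,A}\,\nu_i^{p/2},\qquad\mathbb E|\beta_{ij}|^p\le C_{p,A}\big((j-i)\nu_i/n\big)^{p/2}.$$

*Proof.* The norm $|\Phi_{ij}v|$ is a product of independent ratios $Y=\chi_{m-1}/\chi_m$ of independent variables. We have
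$$f(z):=\log\mathbb EY^z=\log\frac{\Gamma(\frac{m-1+z}2)\,\Gamma(\frac{m-z}2)}{\Gamma(\frac{m-1}2)\,\Gamma(\frac m2)}.$$
Thus $f(0)=f(1)=0$, and $f''\asymp1/m$ on $[0,p]$. This gives the first two bounds, and Minkowski's inequality gives the third. Given the $X_q$ and $s_q$, the vector $\beta_{ij}$ is centered Gaussian with mean square norm $\sum_{q=i+1}^j\|\Phi_{i,q-1}\|_F^2/s_q^2$. Minkowski's inequality gives the last bound. ∎

The next lemma expresses the loss of rank. It is used in both the upper and the lower bound.

**Lemma 3 (Contracting subspaces).** *Let $R\ge2$, and suppose $\nu_j\ge R$ for $i\le j\le k$. Fix a subspace $E_k\subset\mathbb R^{\nu_k}$ of codimension $R$. There are subspaces $E_j\subset\mathbb R^{\nu_j}$ of codimension $R$, with orthonormal bases determined by $X_{j+1},\dots,X_k$, such that $X_jE_{j-1}\subset E_j$. In these bases, the restrictions $X_j:E_{j-1}\to E_j$ are independent standard Gaussian matrices. Consequently, on these subspaces, step $j$ multiplies the mean square norm by*
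$$1-\frac{R-1}{m_j-2}\le e^{-(R-1)/n}.\tag{4}$$

*Proof.* Work backwards. Given $X_{j+1},\dots,X_k$, split $X_j$ into its components with values in $E_j^\perp$ and in $E_j$. These are independent Gaussian matrices. Let $E_{j-1}$ be the kernel of the first. The second, restricted to $E_{j-1}$, is standard Gaussian conditionally on all later matrices. This proves independence. The factor in (4) is $(m_j-1-R)\,\mathbb Es_j^{-2}$. ∎

We also need the double-sampling bound of [17], for vectors that need not be identically distributed.

**Lemma 4.** *Let $v_1,\dots,v_N$ be independent random vectors in $\mathbb R^D$, with $N\ge D$. Suppose that $\sum_i\Pr(\langle v_i,y\rangle<0)\ge\mu\ge8$ for every $y$ in a set $Y$. The probability that some $y\in Y$ satisfies all the inequalities $\langle v_i,y\rangle\ge0$ is at most $2(2eN/D)^D2^{-\mu/2}$.*

*Proof.* Draw independent copies $v_i'$. If such a $y$ exists, Chebyshev's inequality shows that it violates at least $\mu/2$ copies with conditional probability at least $1/2$. By Sauer's lemma, there are at most $(2eN/D)^D$ violation patterns on the $2N$ vectors. Swap each pair $v_i,v_i'$ independently with probability $1/2$, which preserves the joint law. A pattern with at least $\mu/2$ violations has all of them among the copies with probability at most $2^{-\mu/2}$. ∎

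### B. Upper Bound

Let $p_\ell$ be the conditional probability, given the first $\ell$ layers, that a new Gaussian test of state $\ell$ is violated somewhere on $P_\ell$. Set $p_\ell=0$ if one of these layers has no active neuron. By Definition 2, $\mathbb EF_{\ell+1}\le n\,\mathbb Ep_\ell$. Since $F_1\le n$, Theorem 5(a) follows from
$$\mathbb Ep_\ell\le C\sqrt n\,\ell^{-5/2}e^{-c\ell/n}\qquad(\ell\ge1).\tag{5}$$

We first study the inequalities (2) with $t$ replaced by $1$. For a compact $B\subset\mathbb R^{\nu_a}$ containing $0$ and for $b\ge a$, define
$$B_b=\{\Phi_{ab}u:\ u\in B,\ \langle\xi_\alpha,\Phi_{a,\ell-1}u\rangle\ge-g_\alpha\text{ for all inactive }\alpha\text{ in layers }\ell\in(a,b]\}.$$
This operation composes over consecutive blocks of layers.

**Lemma 5 (One block).** *There is an absolute constant $k_0$ with the following property. Let $k_0\le k\le n$ and $b=a+2k$. Conditionally on signs for which layers $a,\dots,b$ are regular, every fixed $B$ satisfies*
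$$\mathbb Ew(B_b)\le\tfrac18w(B)+C\sqrt n\,k^{-5/2}.$$

*Proof.* Let $A,\lambda,A'$ be large constants, and put $R=\lceil An/k\rceil+1$ and $N=\lceil A'R\rceil$. For $k_0$ large, $R\le n/4-1$ and $N\le nk/8$.

Among the inactive neurons in the last $k$ layers of the block, select the $N$ with the smallest $g_\alpha$. The largest selected value $\tau$ has mean at most $CN/(nk)$. The selection is independent of the chain and of the $\xi_\alpha$. A selected neuron tests a state $j_\alpha\ge a+k$. Write $\Phi_\alpha=\Phi_{a,j_\alpha}$, and let all sums run over selected neurons.

Put
$$Z=\max_{u\in B}\sum_\alpha\Big(\frac{|\Phi_\alpha u|}{\sqrt{2\pi}}-\langle\xi_\alpha,\Phi_\alpha u\rangle_-\Big).$$
Apply Preliminary 3 given the chain, and then (1) and Lemma 2. This gives
$$\mathbb EZ\le2\,\mathbb Eh_B\Big(\sum_\alpha\Phi_\alpha^\top\xi_\alpha\Big)\le C\sqrt N\,w(B).$$
Every $u$ allowed in the definition of $B_b$ satisfies
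$$\frac1N\sum_\alpha|\Phi_\alpha u|\le\sqrt{2\pi}\,(\tau+Z/N).\tag{6}$$

Let $\Pi_\alpha$ project onto the top $R$ left singular vectors of $\Phi_\alpha$. Then $\Pi_\alpha\Phi_\alpha$ is a best rank-$R$ approximation of $\Phi_\alpha$. Comparing it with the approximation that vanishes on the subspace of Lemma 3 gives
$$\mathbb E\|(I-\Pi_\alpha)\Phi_\alpha\|_F^2\le e^{-A}\nu_a.$$

Put $\eta_\alpha=\Phi_{j_\alpha b}^\top G$. This vector is independent of $\Phi_\alpha$ and has covariance at most $CI$. Let $z_\alpha=\Pi_\alpha\eta_\alpha$ if this has norm at most $\lambda\sqrt R$, and let $z_\alpha=0$ otherwise. The second case has probability at most $C/\lambda^2$. The vector $V_\alpha=\Phi_\alpha^\top(\eta_\alpha-z_\alpha)$ is rotation invariant, because a rotation on the right of $\Phi_\alpha$ does not change $\Pi_\alpha$. Cauchy–Schwarz, applied to each of the two cases, gives
$$\mathbb E|V_\alpha|\le C\sqrt{\nu_a}\,(e^{-A/2}+1/\lambda).$$

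For every selected $\alpha$,
$$\langle G,\Phi_{ab}u\rangle=\langle\eta_\alpha,\Phi_\alpha u\rangle\le\lambda\sqrt R\,|\Phi_\alpha u|+h_B(V_\alpha).$$
Average over $\alpha$ and use (6) and (1):
$$\mathbb Ew(B_b)\le\frac{C\lambda\sqrt R\,N}{nk}+C\Big(\lambda\sqrt{R/N}+e^{-A/2}+\frac1\lambda\Big)w(B).$$
Here $C$ does not depend on $A,\lambda,A'$. Choose $A$ and $\lambda$, and then $A'$, so that the coefficient of $w(B)$ is at most $1/8$. Since $R,N=O(n/k)$, the first term is $O(\sqrt n\,k^{-5/2})$. ∎

*Proof of Theorem 5(a).* We prove (5). It is trivial for bounded $\ell$. For bounded $n$, it follows from $\mathbb Ep_\ell\le(1-2^{-n})^\ell$. Assume that both are large.

**Step 1: $\ell\le n$.** At a cost of $Cn^{-2}$, condition on signs with the first $\ell$ layers regular. Put $k=\lfloor\ell/2\rfloor$ and $\varphi=k^{-3/4}$.

Given the chain, apply Lemma 4 in $\mathbb R^{m_1}$ to the inactive neurons of layers $2,\dots,k+1$. Let $Y$ consist of the vectors whose states $1,\dots,k$ are all nonzero and at angle at least $\varphi$ from $e_1$. We may take $\mu=nk^{1/4}/(4\pi)$, so the failure probability is at most $2(2ek)^n2^{-\mu/2}\le e^{-n}$.

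Outside this event, every $y\in P_\ell$ with nonzero state $\ell$ has some state $j\le k$ at angle less than $\varphi$ from $e_1$. Rescale $y$ so that $t_j=3/4$. Then $|u_j|\le\varphi$.

By Lemma 2 with $p=20$, we have $|\beta_{jj'}|\le1/(4\varphi)$ for all $1\le j<j'\le\ell$, except with probability $C\ell^2\ell^{10}\varphi^{20}\le C\ell^{-3}$. When this holds, every rescaled $y$ satisfies
$$\tfrac12\le t_{j'}\le1\quad(k\le j'\le\ell),\qquad u_k\in B:=\bigcup_{j=1}^k\Phi_{jk}\{u:|u|\le\varphi\}.$$
By (2), $u_\ell\in B_\ell$. A new test $(g,\xi)$ can then be violated only if $g/2<h_{B_\ell}(-\xi)$. Hence
$$\mathbb Ep_\ell\le2\,\mathbb Ew(B_\ell)+C\ell^{-3}+Cn^{-2}.$$

The set $B$ depends only on the first $k$ layers, and
$$\mathbb Ew(B)\le\varphi\Big(\sum_j\mathbb E\|\Phi_{jk}\|_F^2\Big)^{1/2}\le C\sqrt n.$$
Apply Lemma 5 to consecutive blocks with half-lengths $k_0,2k_0,4k_0,\dots$, for as long as they fit between layers $k$ and $\ell$. Since $2^{5/2}<8$, induction bounds the expected width after the block of half-length $k'$ by $C\sqrt n\,k'^{-5/2}$. The last block has $k'\ge c\ell$. By (1) and Lemma 2, the remaining layers increase the expected width by at most a constant factor. This proves (5) for $\ell\le n$.

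**Step 2: $\ell>n$.** We use three facts, valid for all $j\ge1$. Write $\mathbb E_j$ for expectation given the first $j$ layers.

(i) $\mathbb E_jp_{j+1}\le p_j$, even given all later signs. Indeed, the normal of a new test of state $j+1$ pulls back to $\sum_iG_iW_i$, where the $W_i$ are the active weight rows, restricted to the active neurons of layer $j$. These rows are Gaussian up to signs, which the $G_i$ absorb. The pulled-back normal is therefore rotation invariant. Moreover $P_{j+1}\subset P_j$.

(ii) $\mathbb E_jp_{j+n}\le C_1n^{-2}$. This is Step 1, applied to the network that starts at layer $j$.

(iii) For a large absolute integer $A$, we have $\mathbb E_j\sqrt{p_{j+An}}\le\frac12\sqrt{p_j}$.

To prove (iii), we may assume $0<p_j<4C_1n^{-2}$, since otherwise (i) and (ii) suffice. The cone $J_jP_j$ lies in the nonnegative orthant, and $J_jx$ has positive entries. Hence the states of $P_j$ form the cone over $\{1\}\times B$ for a compact set $B\ni0$. The Paley–Zygmund inequality and Preliminary 1 give
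$$p_j=\Pr(g<h_B(-\xi))\ge c\min\{1,w(B)\},$$
so $w(B)\le Cp_j$.

By (i), signs with an irregular layer among the next $An$ contribute $o(1)\sqrt{p_j}$. For the other signs, put $\Phi=\Phi_{j,j+An}$ and $\beta=\beta_{j,j+An}$. Then
$$\sqrt{p_{j+An}}\le\mathbf 1\{h_B(-\beta)>1/2\}+\sqrt{2w(\Phi B)}.$$
By (1) and Lemma 2, the first term has mean at most $C_Aw(B)=o(1)\sqrt{p_j}$.

For the second term, replace $\Phi$ by $\Phi U$ with $U$ a Haar rotation, and apply Jensen's inequality and (1) to $U$. Since all positive moments of the norm of a Gaussian vector are comparable,
$$\mathbb E\sqrt{w(\Phi B)}\le C\sqrt{w(B)}\,\nu_j^{-1/4}\,\mathbb E\|\Phi\|_F^{1/2}\le C\sqrt{w(B)}\,\nu_j^{-1/4}\,\mathbb E|\Phi G|^{1/2}\le Ce^{-cA}\sqrt{p_j}.$$
Choosing $A$ large, and then $n$ large, proves (iii).

Facts (ii) and (iii) give $\mathbb E\sqrt{p_{n+qAn}}\le C2^{-q}/n$ for all $q\ge0$. By (i) and (ii),
$$\mathbb Ep_{2n+qAn}\le\mathbb E\min\{p_{n+qAn},C_1n^{-2}\}\le\frac{\sqrt{C_1}}n\,\mathbb E\sqrt{p_{n+qAn}}\le C2^{-q}n^{-2}.$$
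Since $\mathbb Ep_\ell$ is nonincreasing, (5) follows. ∎

*Proof of Theorem 5(b).* At a cost of $Cn^{-2}$ per neuron, condition on signs with the first $M$ layers regular.

**Step 1: the Jacobians are well conditioned.** Put $A_j=(T_j/\sqrt{m_j})\cdots(T_1/\sqrt{m_1})$. This is a multiple of the map from $y$ to its state $j$. Let $\kappa$ be the largest condition number of $A_0,\dots,A_M$.

For a unit vector $\theta$, the number $|A_j\theta|^2$ is a product of independent variables $\chi^2_{m_q}/m_q$, and so is a martingale. The spherical averages $Z_j^\pm=\int|A_j\theta|^{\pm2d}d\theta$ are therefore submartingales. The moments of $\chi^2$ give
$$\mathbb E(Z_M^\pm)^2\le e^{Cd^2M/n}\le C^d.$$

Let $\sigma_1\ge\sigma_d$ be the extreme singular values of $A_j$. Integrating over a cap of constant radius about the top singular vector gives $Z_j^+\ge c^d\sigma_1^{2d}$. A cap of radius $\sigma_d/\sigma_1$ about the bottom one gives $Z_j^-\ge c^d\sigma_d^{-2d}(\sigma_d/\sigma_1)^{d-1}$. Thus
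$$\kappa^{d+1}\le C^d\max_jZ_j^+\,\max_jZ_j^-.$$
The Cauchy–Schwarz and Doob inequalities give $\mathbb E\kappa^{d+1}\le C^d$, and hence $\mathbb E\kappa^2\le C$.

**Step 2: the polytope is narrow.** Fix a neuron $\alpha$ in layer $\ell$. Let $K\supset P$ be the cone defined by the $N'\ge nM/5$ inactive neurons other than $\alpha$ in the first $M$ layers. Sort their values $g$ as $\tau_1\le\tau_2\le\cdots$. Let $\theta_j(y)$ be the angle between state $j$ of $y$ and $e_1$, and put
$$\omega=\sup_{y\in K\setminus\{0\}}\ \min_{0\le j\le M}\theta_j(y).$$

Condition on the chain and on these values $g$. If all $\theta_j(y)>\tau_N$, then each of the first $N$ neurons is violated by $y$ with probability at least $\Pr(N(0,1)<-1)>1/7$. By Lemma 4, $\Pr(\omega>\tau_N)\le e^{-cN}$ for $N\ge N_0:=\lceil Cd\rceil$. With $N_1=\lfloor N'/2\rfloor$, we obtain
$$\mathbb E[\omega\mid\text{chain}]\le\mathbb E\tau_{N_0}+\sum_{N_0\le N<N_1}e^{-cN}\mathbb E\tau_{N+1}+\pi e^{-cN_1}\le\frac{Cd}{nM}.$$
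If $N_0>N_1$, the final bound holds trivially.

A linear map changes angles by at most a factor equal to its condition number. Hence $\theta_j\le\kappa^2\omega$ on $K$ for every $j\le M$. The neuron $\alpha$ is a Gaussian test of some state $j\le M$, independent of $K$ and of the chain. On the $d$-dimensional range of $A_j$, its unit normal is uniform up to sign. If $\alpha$ is assigned a face, its hyperplane meets $K\setminus\{0\}$, so the component of this normal along $e_1$ is at most $\kappa^2\omega$. This has probability at most
$$C\sqrt d\;\mathbb E[\kappa^2\omega]\le Cd^{3/2}/(nM).$$
Sum over the $n$ neurons of the layer. ∎

### C. Lower Bound

We construct a large symmetric body inside a section of $P$. It lies in a contracting subspace, which lets it survive arbitrarily many layers.

*Proof of Theorem 6.* Restrict the input to its first $r$ coordinates. A neuron that is essential after this restriction was essential before, so we may assume $d=r$. Put
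$$R=\lfloor r/2\rfloor,\qquad D=r-1-R,\qquad\delta=r/(nM)\le n^{-1/5}.$$
Then $D\ge r/4$ and $R-1\ge r/5$.

**Step 1: the subspace.** Let $k\le L$ be maximal with $m_1,\dots,m_k>R$. Then $k\ge M$. If $k<L$, choose $E_k$ of codimension $R$ inside the common kernel of $\zeta_{k+1}^\top$ and $X_{k+1}$, which together have at most $R$ rows. If $k=L$, choose any fixed $E_k$ of codimension $R$. Lemma 3 supplies $E_0,\dots,E_k$, with $\dim E_0=D$.

We consider only points $y=(1,u)$ with $u\in E_0$. For these points, every test of a state later than $k$ is void or reduces to $t_k\ge0$.

Let $\mu$ be the centered Gaussian measure on $E_0$ with covariance $\delta^2I/D$. Draw $u\sim\mu$, and reveal the steps (3) in the bases of Lemma 3. Then $|u_j|^2$ is a supermartingale with mean $\delta^2\lambda_j$, where
$$\lambda_j=\prod_{q\le j}\Big(1-\frac{R-1}{m_q-2}\Big)\le e^{-rj/(5n)}.$$
Also $t_j$ is a martingale, and its variance telescopes:
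$$\mathbb E(t_k-1)^2=\delta^2\sum_{q\le k}\frac{\lambda_{q-1}}{m_q-2}=\delta^2\,\frac{1-\lambda_k}{R-1}\le\delta^2.$$

Define the symmetric convex set
$$S_0=\{u\in E_0:\ |t_j-1|\le\tfrac12\text{ and }|u_j|\le\Lambda\delta\text{ for all }0\le j\le k\}.$$
The maximal inequalities give $\mathbb E\mu(S_0^c)\le4\delta^2+\Lambda^{-2}$. For a suitable $\Lambda=\Lambda(\varepsilon)$, we have $\mu(S_0)\ge1/2$ with probability at least $1-\varepsilon/3$.

**Step 2: the body.** For each neuron that is a test $gt_j+\langle\xi,u_j\rangle\ge0$ with $j\le k$, form the slab $\{u:|\langle\xi,u_j\rangle|\le g/2\}$. Let $S$ be the intersection of $S_0$ with all these slabs. Then $\{1\}\times S\subset P$.

Let $\sigma$ be the standard deviation of $\langle\xi,u_j\rangle$ under $\mu$. It is independent of $g$, and $\mathbb E\sigma^2=\delta^2\lambda_j$. The density of $g$ is at most one, so
$$\mathbb E[-\log\mu(\text{slab})]\le2\,\mathbb E\sigma\int_0^\infty-\log\Pr(|N(0,1)|\le z)\,dz\le C\delta\sqrt{\lambda_j}.$$
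At most $2n$ neurons test each state. The sum over all slabs is thus at most
$$Cn\delta\sum_{j=0}^Le^{-rj/(10n)}\le Cn\delta M=Cr.$$
By the Khatri–Šidák and Markov inequalities, $\mu(S)\ge e^{-C_\varepsilon D}$ with probability at least $1-2\varepsilon/3$. No independence between the slabs is needed. The density of $\mu$ is at most $(D/(2\pi\delta^2))^{D/2}$. On this event, $S$ therefore has at least the volume of a $D$-dimensional ball of radius $c_\varepsilon\delta$.

Let $\Delta_j$ be the factor by which $\Phi_{0j}$ multiplies volume on $E_0$. By Lemma 3 and Gram–Schmidt, the ratios $\Delta_q/\Delta_{q-1}$ for $q\le M$ are independent. Each is distributed as
$$s_q^{-D}\prod_{i=0}^{D-1}\chi_{m_q-1-R-i},$$
with independent factors. Hölder's inequality gives
$$\mathbb E(\Delta_q/\Delta_{q-1})^{-2/D}\le\frac{m_q}{m_q-r-1}\le1+\frac{Cr}n.$$
So $\Delta_j^{-2/D}(1+Cr/n)^{-j}$ is a supermartingale. Since $M\le4n/r$, we have $\min_{j\le M}\Delta_j^{1/D}\ge c_\varepsilon$ with probability at least $1-\varepsilon/3$.

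By Urysohn's inequality, for a suitable $\gamma=c_\varepsilon\delta\sqrt r$ the event
$$\Omega=\{w(\Phi_{0j}S)\ge\gamma\text{ for all }0\le j\le M\}$$
has probability at least $1-\varepsilon$.

**Step 3: inactive neurons.** Let $\alpha$ be inactive in layer $\ell\le M$, and define $S_\alpha\supset S$ by omitting its slab. The set $\Phi_{0,\ell-1}S_\alpha$ is independent of $(g_\alpha,\xi_\alpha)$ and lies in the ball of radius $\Lambda\delta$. Let $\Omega_\alpha$ be the event that its width is at least $\gamma$.

Given $\Omega_\alpha$, Preliminary 1 provides $u\in S_\alpha$ with $\langle\xi_\alpha,u_{\ell-1}\rangle\le-\gamma/2$, except with probability $e^{-\gamma^2/(8\Lambda^2\delta^2)}=e^{-c'_\varepsilon r}$. If $g_\alpha\le\gamma/24$, this point violates (2), because $t_{\ell-1}\le3/2$. It satisfies every other inequality. This proves (a), and also (b) for inactive neurons.

**Step 4: active neurons.** An active neuron affects later layers, so we use a rotation within its layer in place of independence. Let $r\ge\sqrt n$, and let $\alpha$ be active in layer $\ell\le M$. Write $m=m_\ell$ and $O_\ell=[\,b\ \ Q\,]$, so that $b_i=g_i/s_\ell$. The active inequalities of this layer are
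$$b_it_\ell+(Qu_\ell)_i\ge0.\tag{7}$$

Call an event *negligible* if its probability decays faster than every power of $n$. Outside a negligible event, $s_\ell\ge\sqrt m/2$, all $b_i\le n^{-0.4}$, and at least $m/3+1$ indices have $b_i\ge1/(2\sqrt m)$. Let $I$ consist of these indices and $\alpha$. Let $b_I$ be the restriction of $b$ to $I$, so that $|b_I|^2\ge1/12$. Let $H$ be the space of vectors supported on $I$ and orthogonal to $b$, and let $\Pi$ project onto $H$. Then $\dim H\ge m/3$.

Given $b$ and the chain, $Q$ is a uniformly random isometry onto $b^\perp$. Since $D=o(n)$, spherical concentration and a net show that, outside a negligible event, $|\Pi Qv|\ge|v|/2$ for all $v\in\Phi_{0\ell}E_0$. Define $S_I\supset S$ by omitting the slabs in $I$, and put $K=\Pi Q\Phi_{0\ell}S_I$. On $\Omega$ we then have $w(K)\ge\gamma/2$.

Replace $Q$ by $UQ$, where $U$ is an independent Haar orthogonal map of $H$ that fixes $H^\perp$. This preserves the joint law, the set $S_I$ and the width of $K$. It therefore suffices to fix everything except $U$, with $w(K)\ge\gamma/2$ and $g_\alpha\le\gamma/24$, and to show that $\alpha$ is essential outside a negligible event.

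For $i\in I$, put $f_i=\Pi e_i=e_i-b_ib_I/|b_I|^2$. Then $|f_\alpha|^2\ge1/2$, and $|\langle f_\alpha,f_i\rangle|\le12b_\alpha b_i$ for $i\ne\alpha$. For $u\in S_I$, put $z=\Pi Qu_\ell\in K$. The restriction of $Qu_\ell-z$ to $I$ is parallel to $b_I$ and has norm at most $\Lambda\delta=o(1)$. Therefore
$$(UQu_\ell)_i=\langle Uz,f_i\rangle+o(b_i)\qquad(i\in I).\tag{8}$$

The vector $\theta=-U^\top f_\alpha/|f_\alpha|$ is uniform on the unit sphere of $H$, so $\mathbb Eh_K(\theta)\ge\gamma/(2\sqrt m)$. By concentration, $h_K(\theta)\ge\gamma/(4\sqrt m)$ except with probability $2e^{-c_\varepsilon r}$. Since $2b_\alpha\le\gamma/(6\sqrt m)$, convexity lets us choose $u\in S_I$, as a function of $\theta$, with $\langle Uz,f_\alpha\rangle=-2b_\alpha$. By (8) and $t_\ell\le3/2$, this point violates (7) for $\alpha$.

Given $\theta$, we have $Uz=-2b_\alpha f_\alpha/|f_\alpha|^2+z'$, where $z'$ is uniform on a sphere of radius at most $\Lambda\delta$ in $H\cap f_\alpha^\perp$. Outside a negligible event, every $i\in I\setminus\{\alpha\}$ thus satisfies
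$$|\langle Uz,f_i\rangle|\le48b_\alpha^2b_i+\Lambda\delta n^{-0.4}=o(b_i).$$
Here we used $\delta\le n^{-0.2}$ and $b_i\ge1/(2\sqrt n)$. By (8) and $t_\ell\ge1/2$, these inequalities hold. All inequalities outside $I$ hold because $u\in S_I$. Hence $\alpha$ is essential. ∎

### D. Comparison with Residual Networks

The $n^{6/5}$ ceiling comes from the loss of rank. Residual connections prevent this loss on a subspace of dimension proportional to $n$.

*Proof of Theorem 4.* For bounded $n$, use $F\ge1$. Let $A_\ell$ be the Jacobian of $h_\ell$ at $x$. The activation signs are independent and fair. The active rows of $W_\ell$ are Gaussian up to signs, which the columns of $V_\ell$ absorb. Hence, for a fixed unit vector $v$, the ratios $|A_\ell v|^2/|A_{\ell-1}v|^2$ are independent and distributed as
$$1+2aG_1+a^2|G|^2,\qquad a^2=\chi^2_m/(n^2L),\quad m\sim\mathrm{Bin}(n,1/2),\quad G\in\mathbb R^n.$$

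Fix a small $\eta>0$. Except with probability $CLe^{-c_\eta n}$, every term $a^2|G|^2$ lies within $\eta/L$ of $1/(2L)$, every term $2aG_1$ has size at most $\eta/\sqrt L$, and all partial sums of the latter terms have size at most $\eta$. For the last claim, note that given the values $a$, the partial sums are Gaussian with variance $O(1/n)$. Taking logarithms gives
$$|A_\ell v|^2=(1+1/(2L))^\ell\,(1+O(\eta))\qquad(\ell\le L).$$
Apply this to a net in a fixed subspace containing $x$, of dimension $r=\lfloor cn\rfloor$. With probability $1-o(1)$, all singular values of all the $A_\ell$ on this subspace lie in $[1/2,2]$.

Define states as before, using $A_j$ in place of $J_j$. Inequality (2) still holds, with $(g_\alpha,\xi_\alpha)$ independent of earlier layers. On the event just described, a point $y=(1,u)$ of the subspace satisfies
$$|t_j-1|\le4|u|,\qquad|u|/4\le|u_j|\le4|u|.$$

Put $\delta=r/(16nL)$. Let $S$ be the intersection of the ball $|u|\le2\delta$ with the slabs $|\langle\xi_\alpha,u_{\ell-1}\rangle|\le g_\alpha/2$ of all neurons. Let $\mu$ be the centered Gaussian measure with covariance $\delta^2I/(r-1)$, which gives the ball measure at least $3/4$. As in Step 2 above, $\mathbb E[-\log\mu(\text{slab})\mid A_{\ell-1}]\le C\delta$ whenever $A_{\ell-1}$ obeys the singular value bounds. These terms sum to at most $Cr$.

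By Preliminary 2 and Markov's inequality, with probability at least $1/2$ the singular value bounds hold and the image of $S$ under every map $u\mapsto u_j$ has width at least $c\delta\sqrt r$. An inactive neuron does not affect the other inequalities, so Step 3 applies. It shows that each inactive neuron is essential with probability at least $c\min\{1,\delta\sqrt r\}$. Summing gives $\mathbb EF\ge c\,nL\min\{1,\sqrt n/L\}$. ∎

**Remark 3. What happens at great depth.** By Theorem 5(a), all layers beyond the $\ell$-th together contribute at most $C(n/\ell)^{3/2}e^{-c\ell/n}$ faces in expectation. For $d\ge n^{4/5}$, there are thus two depth scales. The number of faces reaches its final order after about $n^{1/5}$ layers. The polytope itself stops changing after $O(n)$ layers, with probability close to one.

## VI. Conclusion

At Gaussian initialization, the polytope around an input has order $\min\{nL,n^{6/5},d^{3/2}\}$ faces. It is simple when the number of neurons is well above $\min\{n^{6/5},d^{3/2}\}$, and almost every neuron gives a face when the number is well below. The eventual simplicity of deep plain networks comes from the loss of rank in their Jacobians, which residual connections counteract. Our results assume equal widths, zero biases and untrained weights. The leading constants and the effect of training remain open.
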